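# The Price of Confidence in Accelerated Distributed Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of coordinate descent on non-strongly convex problems depends on the failure probability $\rho$. The guarantee of Hydra² grows like $1/\sqrt\rho$, and independent repetition reduces this factor to $\log(1/\rho)$. We give a distributed proximal method that pays no such factor. It reaches accuracy $\epsilon$ from distance $r$ within the constant-probability bound of Hydra² plus $O\big((r^2\log(1/\rho)/\epsilon)^{1/3}\big)$ passes over the data, for all $\rho$ at once. Its output is always $\epsilon$-optimal, and it needs no spectral information about the data. We also prove that the cube-root term is necessary for coordinate methods. This gives their complexity in high dimension, up to absolute constants, at every confidence level from constant $\rho$ down to $\rho=0$.

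**Keywords:** coordinate descent, distributed algorithms, acceleration, high-probability complexity, lower bounds.

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d} L(x):=f(x)+R(x),\qquad R(x)=\sum_{i=1}^dR_i(x^i),\tag{1}$$
where $f$ is convex and differentiable and each $R_i$ is closed, proper and convex. We assume that a minimizer $x_*$ exists and that, for some $\sigma\ge1$ and all $x,h$,
$$f(x+h)\le f(x)+f'(x)^\top h+\tfrac12\min\{\|h\|_1^2,\ \sigma\|h\|^2\}.\tag{2}$$
Fercoq, Qu, Richtárik and Takáč [1] bound the last term by $\frac12\|\mathbf Ah\|^2$ for a data matrix $\mathbf A$. Once the columns are scaled to norm at most one, their assumption implies (2) with $\sigma=\max\{1,\|\mathbf A\|^2\}$. The LASSO, sparse logistic regression and the SVM dual are all covered.

The coordinates are split arbitrarily among $c$ nodes, with $s=d/c$ on each. In one *iteration*, every node computes $\tau$ of its own partial derivatives. A *pass* consists of $d$ partial derivatives, or $s/\tau$ iterations. Let
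$$r\ge\|x_0-x_*\|,\qquad L_0=L(x_0)-L(x_*),\qquad \beta=1+\sigma\tau/s.$$
By [1, Theorem 1], Hydra² finds an $\epsilon$-solution with probability $1-\rho$ in
$$O\Big(\sqrt{(L_0+\beta r^2)/(\rho\epsilon)}\Big)\ \text{ passes}.\tag{3}$$
FISTA [8] never fails, but takes $O(\sqrt{\sigma r^2/\epsilon})$ passes, and $\sigma$ can be as large as $d$. So randomization saves a factor of up to $\sqrt d$ in exchange for some risk. We ask how much of the saving survives as the risk goes to zero.

For $L_0\le r^2$ and large $d$, we show that the optimal number of passes for coordinate methods is
$$\Theta\left(\min\left\{\sqrt{\frac{\sigma r^2}{\epsilon}},\ \ \sqrt{\frac{r^2}{\epsilon}}+\Big(\frac{r^2}{\epsilon}\log\frac1\rho\Big)^{1/3}\right\}\right).\tag{4}$$
In particular, **confidence costs only a constant factor until $\rho$ is exponentially small in the number of passes. Beyond that point, the cost grows as the cube root of $\log(1/\rho)$.** Theorem 1 gives the upper bound for the general problem (1). Theorem 2 gives the lower bound for all methods that move a coordinate only after seeing a nonzero partial derivative for it.

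The analyses of accelerated coordinate descent in [2, 3, 4] bound the expected error. Markov's inequality then produces the factor $1/\rho$, which is still present in recent work on accelerated subspace methods [5, App. I]. A factor $\log(1/\rho)$ is available for non-accelerated coordinate descent [6], from independent repetition, and from generic boosting [7].

Our construction uses several known ideas. The outer loop is a variant of the contracting proximal method [11]. Wrapping a randomized solver in such a loop goes back to [9, 10] and normally costs a logarithmic factor. That factor is removed in [12] for guarantees in expectation. Our basic random step is that of dual coordinate ascent [9], and our decreasing stepsizes adapt the last-iterate technique of [13, 14]. The lower bound uses Nesterov's chain quadratic [15]. Related lower bounds, including the gap between deterministic and randomized finite-sum methods, appear in [16, 17].

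## 2. The Algorithm

Let $p=1/\lceil s/\tau\rceil$. Each node splits its coordinates into $\tau$ fixed groups of size $1/p$, adding dummy coordinates if necessary. The sampling $\hat S$ contains one uniformly random coordinate from each group, chosen independently. For a set $I$, the vector $h^I$ agrees with $h$ on $I$ and is zero elsewhere.

The method maintains a weight $H\ge0$ and vectors $y,z,v$. Given $a>0$, define for $b>0$
$$\psi(v)=R(v)+\frac{\|v-z\|^2}{2a},\qquad x_b(v)=\frac{y+bv}{H+b},\qquad F_b(v)=(H+b)f(x_b(v))+b\,\psi(v).$$
The function $\psi=\sum_i\psi_i$ is separable. At a pair $(b,v)$, with $g=f'(x_b(v))$, let
$$u^i=\arg\min_t\{g^it+\psi_i(t)\},\qquad h=u-v,\qquad \gamma_i=b\big(\psi_i(v^i)-\psi_i(u^i)-g^ih^i\big).$$
The sum $G_b(v)=\sum_i\gamma_i$ is a duality gap for $F_b$.

We use two kinds of step, the second of which depends on an even integer $\lambda$.

- A *random step* of size $\alpha'$ is $v\leftarrow v+\alpha'h^{\hat S}$. It takes one iteration.
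- A *greedy step* is $v\leftarrow v+h^I$, where $I$ indexes the $\min\{d,\lambda/2\}$ largest $\gamma_i$. It takes $1/p$ iterations.

Fix $\alpha=2^{-20}$ and $N=3/(\alpha p)$. Let $J$ be the least integer with $\nu:=2^Jp\ge18/\alpha$. Each of the following routines takes $O(1)$ passes.

- **Advance**$(v)$. Make a greedy step at $b=a$. For $t=1,\dots,N$, make a random step of size $\alpha$ at $b=a(1+t/N)$. Return the last point.
- **Settle**$(v)$. Keep $b=2a$. Make a greedy step. In stage $m=0,\dots,J$, make $2^{J-m}$ random steps of size $8^{-m}\alpha$. Return the point from which the last step was taken.

**Algorithm 1.** INPUT: $x_0\in\operatorname{dom}R$, $r$, $\epsilon$. For $\lambda=4^6,4^7,\dots$ make the following *run*.

1. Let $T$ be the least power of two with $T\ge12r\sqrt{\lambda/\epsilon}$. Set $\eta=r^2/T$ and $a_j=2^{\lfloor\log_2j\rfloor}/(12\lambda)$.
2. Set $H=0$, $y=0$ and $v=z=x_0$.
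3. For $j=1,\dots,T-1$, make an *outer step*:
   - (a) Set $a=a_j$ and $\hat v=v$.
   - (b) While $G_{2a}(\hat v)>\eta$, play a *round*: replace $\hat v$ by whichever of $\hat v$, Settle$(\hat v)$ and Settle(Advance$(v)$) has the smallest $G_{2a}$. Abandon the run if it would exceed $30T$ rounds in total.
   - (c) Set $x=x_{2a}(\hat v)$. Let $z$ be the point $u$ computed at $(2a,\hat v)$, and set $v=\hat v$.
   - (d) Set $y\leftarrow y+(2a_j-a_{j+1})v$ and $H\leftarrow H+2a_j-a_{j+1}$.
4. OUTPUT $x$ and stop.

The algorithm never evaluates $f$ and does not use $\sigma$. For $f(x)=\sum_j\phi_j((\mathbf Ax)^j)$, one stores $\mathbf Ay$ and $\mathbf Av$, and a random step then touches only the sampled columns, as in [1, 2]. Greedy steps and gap tests also require a selection or a sum of scalars across the nodes.

## 3. Convergence Rate

**Theorem 1.** *Let $r\ge\|x_0-x_*\|$ and $0<\epsilon\le r^2$. Algorithm 1 stops almost surely, and its output always satisfies $L(x)-L(x_*)\le\epsilon$. There is an absolute constant $C$ such that, for every $\rho\in(0,1)$, the number $k$ of iterations satisfies*
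$$k\le C\,\frac s\tau\left[\sqrt{\frac{\beta r^2}{\epsilon}}+\log\Big(1+\frac{L_0}{r^2}\Big)+\Big(\frac{r^2}{\epsilon}\log\frac1\rho\Big)^{1/3}\right]\tag{5}$$
*with probability at least $1-\rho$.*

Up to a constant, the first two terms are bounded by (3) with $\rho=1$. The bound holds for every partition of the coordinates.

**Remark 1.** Each of the four stepsize matrices $\mathbf D$ in [1] satisfies $\mathbb E\|\mathbf Ah^{\hat S}\|^2\le\frac\tau sh^\top\mathbf Dh$ for the sampling used there. Taking $h=e_i$ gives $(\mathbf A^\top\mathbf A)_{ii}\le\mathbf D_{ii}$, and Jensen's inequality gives $\frac\tau s\mathbf A^\top\mathbf A\preceq\mathbf D$. So Theorem 1 also applies in the variables $\mathbf D^{1/2}x$, with $\beta\le2$.

Section 4 shows that a round fails with probability $e^{-\Omega(\lambda)}$. Section 5 shows that $O(T)$ successful rounds always complete a run. A run is therefore abandoned with probability $e^{-\Omega(\lambda T)}$. Since $\lambda T$ is of order $\epsilon T^3/r^2$, this gives the cube root.

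## 4. Tail Bounds for the Inner Routines

Throughout this section we fix an outer step $j$, take $b\in[a,2a]$ unless stated otherwise, and assume $\lambda\ge p\sigma$.

By induction,
$$H+2a_j=a_1+\sum_{i\le j}a_i\ \ge\ \frac{a_j^2}{3a_1}=4\lambda a_j^2.\tag{6}$$
Hence $b^2/(H+b)\le1/\lambda$. Call a convex function $B$ *regular* if $\lambda B$ satisfies (2). Then $v\mapsto(H+b)f(x_b(v))$ is regular. If $B$ is regular and nonnegative, minimizing its upper bound along one coordinate gives
$$B_i'(v)^2\le2B(v)/\lambda.\tag{7}$$

For an affine minorant $\ell(x)=\ell_0+g^\top x$ of $f$, let
$$q(\ell)=\min(\ell+\psi),\qquad Q_b(\ell)=H\ell_0+g^\top y+b\,q(\ell).$$
For every $b>0$,
$$F_b(v)-Q_b(\ell)=(H+b)(f-\ell)(x_b(v))+b\big(\ell(v)+\psi(v)-q(\ell)\big),\tag{8}$$
and both terms on the right are nonnegative. If $\ell$ is the tangent of $f$ at $x_b(v)$, then (8) equals $G_b(v)$. This gap vanishes at the minimizer of $F_b$. So the tangent there, which we denote by $\ell_b^*$, satisfies $Q_b(\ell_b^*)=\min F_b=\max_\ell Q_b(\ell)$. Finally, $b\psi_i$ is 1-strongly convex, so $(h^i)^2\le2\gamma_i$.

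The first lemma replaces the expected separable overapproximation of [1] by an exponential moment bound.

**Lemma 1.** *Let $Z(v)=B(v)+\sum_i\zeta_i(v^i)$, where $B\ge0$ is regular and the $\zeta_i\ge0$ are convex. Fix $v,h$ and put $\kappa_i=\zeta_i(v^i+h^i)-\zeta_i(v^i)$. Let $W>0$, $K\ge1$ and $\alpha'\in(0,1]$. Suppose that numbers $\gamma_i$, with sum $G$, satisfy*
$$(h^i)^2\le2\gamma_i,\qquad \kappa_i^2\le9\gamma_iW/\lambda,\qquad 100K^2\alpha'^2\gamma_i\le W/\lambda.$$
*Then $\mathbb E\,e^{K\lambda\xi/W}\le1$, where*
$$\xi=\min\{Z(v+\alpha'h^{\hat S}),W\}-Z(v)-\alpha'p\Big(B'(v)^\top h+\sum_i\kappa_i\Big)-105K\alpha'^2pG.$$

*Proof.* For $t\in[0,1]^d$, let $Y(t)=B(v+t\circ h)+\sum_i(\zeta_i(v^i)+t_i\kappa_i)$, where $\circ$ is the entrywise product. By convexity, $Y(t)\ge Z(v+t\circ h)\ge B(v+t\circ h)$.

Let $\chi(Y)=Y$ for $Y\le W$, and $\chi(Y)=2\sqrt{WY}-W$ otherwise. This function is concave, lies between $\min\{Y,W\}$ and $Y$, and has derivative $\min\{1,\sqrt{W/Y}\}$. By (7), throughout the cube,
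$$|\partial_i\,\chi(Y(t))|\le|h^i|\sqrt{2W/\lambda}+|\kappa_i|\le5\sqrt{\gamma_iW/\lambda}.\tag{9}$$

Start from $t=\alpha'p\mathbf 1$. By regularity and $p\sigma\le\lambda$,
$$\chi(Y(t))\le Z(v)+\alpha'p\Big(B'(v)^\top h+\sum_i\kappa_i\Big)+\alpha'^2pG.$$
Now reveal the groups one at a time. When $i$ is drawn, replace the entries of $t$ in its group by those of $\alpha'e_i$. This change of $t$ has mean zero. Let $X$ be the resulting change of $\chi(Y)$, and take expectations over $i$. From (9),
$$|X|\le W/(K\lambda),\qquad \mathbb EX^2\le100\alpha'^2(W/\lambda)\,\mathbb E\gamma_i.$$
Concavity of $\chi$ and the $\ell_1$ bound in (2) give
$$\mathbb EX\le\frac{\alpha'^2}{2\lambda}\,\mathbb E\big(|h^i|+\mathbb E|h^i|\big)^2\le4\alpha'^2\,\mathbb E\gamma_i.$$
Since $e^x\le1+x+x^2$ for $x\le1$,
$$\log\mathbb Ee^{K\lambda X/W}\le(K\lambda/W)(4+100K)\,\alpha'^2\,\mathbb E\gamma_i.$$
The numbers $\mathbb E\gamma_i$ sum to $pG$ over the groups, and $1+4+100K\le105K$. ∎

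We combine such bounds with Ville's inequality: if $\mathbb E[e^{\vartheta\xi_t}\mid\text{past}]\le1$ for all $t$, then the partial sums of $\xi_t$, started at any stopping time, ever exceed $w$ with probability at most $e^{-\vartheta w}$.

The next lemma shows what the greedy step is for. After it, no coordinate carries more than an $O(1/\lambda)$ share of the initial error bound.

**Lemma 2.** *Fix an affine minorant $\ell$ and let $Z_b=F_b-Q_b(\ell)$. Suppose a greedy step is made at $(b_0,v_0)$, where $Z_{b_0}(v_0)\le w$. Suppose it is followed by random steps at $(b_t,v_t)$, $t\ge1$, with sizes $\alpha_t\le\alpha$ and gaps $G_t$.*

*Then $Z_{b_0}(v_1)\le w$. Moreover, at every step $t$ before the first one with $Z_{b_t}(v_t)>3w$, we have $\max_i\gamma_i\le50w/\lambda$ and*
$$\min\{Z_{b_t}(v_{t+1}),50w\}\le Z_{b_t}(v_t)-\tfrac12\alpha_tpG_t+\xi_t,\qquad \mathbb E[e^{\lambda\xi_t/(50w)}\mid\text{past}]\le1.\tag{10}$$

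From that first step on, we set $\xi_t=0$.

*Proof.* Write (8) as $Z_b=B+\sum_i\zeta_i$, where $B\ge0$ is regular and each $\zeta_i$ is 1-strongly convex with minimum zero. Let $\delta=B'(v)$. Then $u^i$ minimizes $\zeta_i(t)+\delta_it$, and $\gamma_i$ is the excess of this function over its minimum at $t=v^i$. In particular, $\kappa_i=-\gamma_i-\delta_ih^i$.

Suppose a 1-strongly convex function has minimizer $t_*$ and excess $E$ at $t$. After a linear function of slope $\pm\delta_i$ is added, the excess at $t$ is at most $E+|\delta_i||t-t_*|+\delta_i^2/2\le2E+\delta_i^2$. Applying this in both directions and using (7), we get
$$\gamma_i\le2\zeta_i(v^i)+\delta_i^2,\qquad \zeta_i(v^i)\le2\gamma_i+\delta_i^2,\qquad \zeta_i(u^i)\le\delta_i^2\le2Z_b(v)/\lambda.\tag{11}$$

The greedy step changes $Z_{b_0}$ by at most
$$-\sum_{i\in I}\gamma_i+\frac{\|h^I\|_1^2}{2\lambda}\le-\frac12\sum_{i\in I}\gamma_i.$$
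Since $Z_{b_0}\ge0$, this gives $\sum_{i\in I}\gamma_i\le2w$, and so $\gamma_i\le4w/\lambda$ for $i\notin I$. By (11), $\zeta_i(v_1^i)\le10w/\lambda$ for every $i$.

The function $\zeta_i/b$ does not depend on $b$. Each later step under consideration moves $v^i$ towards a point with $\zeta_i(u^i)\le6w/\lambda$. Since $b$ varies by at most a factor of two, convexity gives $\zeta_i(v_t^i)\le20w/\lambda$. Then (11) gives $\gamma_i\le46w/\lambda$.

With $W=50w$ we have $|\kappa_i|\le\gamma_i+|\delta_ih^i|\le3\sqrt{\gamma_iW/\lambda}$. Lemma 1 with $K=1$ now yields (10), because $\delta^\top h+\sum_i\kappa_i=-G_t$ and $105\alpha\le\frac12$. ∎

We measure the difficulty of outer step $j$, which starts from the point $v$, by
$$\Psi_j=F_a(v)-Q_a(\ell^*_{3a})\ge0.$$

**Lemma 3.** *If $w\ge\Psi_j$ and $w>0$, then with probability at least $1-e^{-\lambda/50}$ the output $v'$ of* Advance$(v)$ *satisfies $F_{2a}(v')-\min F_{2a}\le2w$.*

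*Proof.* Let $Z_b=F_b-Q_b(\ell_{3a}^*)$. Consider step $t$, with $b=b_t$ and $b^-=b-a/N$. Let $\ell$ be the tangent at $x_b(v_t)$. By (8),
$$F_b(v_t)=Q_b(\ell)+G_t,\qquad F_{b^-}(v_t)\ge Q_{b^-}(\ell)+(b^-/b)\,G_t.$$
Also, $Q_{3a}(\ell)\le Q_{3a}(\ell_{3a}^*)$ implies
$$(3a-b)\big(q(\ell)-q(\ell_{3a}^*)\big)\le Q_b(\ell_{3a}^*)-Q_b(\ell)\le G_t.$$
Together these give
$$Z_b(v_t)-Z_{b^-}(v_t)\le\frac aN\Big(\frac1{3a-b}+\frac1b\Big)G_t\le\tfrac12\alpha pG_t.\tag{12}$$

By regularity, $0\le Z_b(v_t+ph/2)\le Z_b(v_t)-pG_t/4$. So the right side of (12) is at most $2\alpha Z_b(v_t)$, and hence $Z_b(v_t)\le\frac32Z_{b^-}(v_t)$.

With the stated probability, all partial sums of the $\xi_t$ in Lemma 2 are at most $w$. On this event, induction using (10) and (12) gives $Z_{b_t}(v_t)\le3w$ and
$$Z_{b_t}(v_{t+1})\le w+\sum_{i\le t}\xi_i\le2w$$
for all $t$. Finally, $F_{2a}-\min F_{2a}\le Z_{2a}$. ∎

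A small error in $F_{2a}$ does not by itself imply a small gap, because the two can differ by a factor of order $\sigma/\lambda$. The decreasing stepsizes in Settle remove this factor.

**Lemma 4.** *If $F_{2a}(v)-\min F_{2a}\le w$ and $w>0$, then with probability at least $1-4e^{-\lambda/400}$ the output of* Settle$(v)$ *has $G_{2a}\le w/2$.*

*Proof.* We drop the subscript $b=2a$. Let $\ell_t$ be the tangent at $x(v_t)$, and put
$$Z_t=F(v_t)-\min F,\qquad \Delta_t=\min F-Q(\ell_t).$$
Both are nonnegative, and $G_t=Z_t+\Delta_t$.

*The primal error.* Apply Lemma 2 with $\ell=\ell^*_{2a}$. Except with probability $e^{-\lambda/400}$, the partial sums of the $\xi_t$ stay at most $w/8$. Then $Z_t\le9w/8$ throughout, and $\frac12\sum_t\alpha_tpG_t\le9w/8$. Since $\alpha\nu\ge18$, some point of stage 0 has $G_t\le w/8$. Apply Ville's inequality again from the first such point. Except with a further probability $e^{-\lambda/400}$, we have $Z_t\le w/4$ from then on.

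*The dual error.* Let $w_m=w/4-2^{-m}w/8$. On the events above, stage 0 contains a point with $\Delta_t\le w_0$. We claim that if stage $m-1$ contains a point with $\Delta_t\le w_{m-1}$, then stage $m$ contains one with $\Delta_t\le w_m$, outside a further event of probability $e^{-m\lambda/3}$.

Consider the steps from the first such point of stage $m-1$ to the end of stage $m$. For each of these steps $t$, let $t'\le t$ be the latest time with $\Delta_{t'}\le w_{m-1}$. Set
$$\varphi_t=\Delta_t-\Delta_{t'}\ge0,\qquad B_t(v)=(H+2a)(f-\ell_{t'})(x(v)).$$
The sequence $B_t(v_t)$ starts at zero. It satisfies $B_{t+1}(v_{t+1})\le B_t(v_{t+1})$, because it resets to zero whenever $t'$ changes.

Apply (8) at the point $u_t$, once for $\ell_{t'}$ and once for $\ell_t$, and subtract:
$$-\varphi_t=Q(\ell_t)-Q(\ell_{t'})\ge(H+2a)(\ell_t-\ell_{t'})(x(u_t))=B_t(v_t)+B_t'(v_t)^\top h_t.$$
So $B_t'(v_t)^\top h_t\le-\varphi_t$.

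Now apply Lemma 1 to $B_t$, with $\zeta_i=0$, $K=m$ and $W=\nu\alpha\,32^{-m}w/16$. Its hypotheses hold because $\alpha_t\le8^{1-m}\alpha$, $\gamma_i\le50w/\lambda$ and
$$5000\,m^2(8^{1-m}\alpha)^2\,w/W=5{,}120{,}000\,m^22^{-m}\alpha/\nu\le1.$$
Denote the resulting variables by $\xi_t'$, again set to zero once $Z_t$ has exceeded $3w$. Since $G_t\le2w+\varphi_t$ and $105m\alpha_t\le\frac12$, we obtain
$$\min\{B_{t+1}(v_{t+1}),W\}\le B_t(v_t)-\tfrac12\alpha_tp\varphi_t+210\,m\alpha_t^2pw+\xi_t'.\tag{13}$$

The two stages contain $3\cdot2^{J-m}$ steps, so
$$\sum_t210\,m\alpha_t^2pw\le645{,}120\,m4^{-m}\alpha W\le W/3.$$
Except with probability $e^{-m\lambda/3}$, the partial sums of the $\xi_t'$ also stay at most $W/3$. Then induction in (13) shows that $B_t(v_t)\le2W/3$ throughout, and that $\frac12\sum_t\alpha_tp\varphi_t\le2W/3$.

If every point of stage $m$ had $\Delta_t>w_m$, each would have $\varphi_t>2^{-m}w/8$. That stage alone would then contribute more than
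$$\tfrac12\cdot8^{-m}\alpha\cdot2^{-m}\nu\cdot2^{-m}w/8=W$$
to the last sum. This contradiction proves the claim.

Stage $J$ has a single point, which is the output. It therefore has $Z_t\le w/4$ and $\Delta_t\le w/4$. The total failure probability is at most $2e^{-\lambda/400}+\sum_{m\ge1}e^{-m\lambda/3}\le4e^{-\lambda/400}$. ∎

## 5. Counting the Rounds

The two lemmas of this section are deterministic and hold for every $\lambda$. Subscripts now refer to outer steps: $H_j,y_j,v_j,z_j$ are the values at the start of step $j$. We normalize $L(x_*)=0$ and define
$$x_j=\frac{y_j+a_jv_j}{H_j+a_j},\qquad P_j=\sum_{i<j}(2a_i-a_{i+1})R(v_{i+1}),$$
$$U_j=(H_j+a_j)f(x_j)+P_j+a_jR(v_j),\qquad E_j=\|v_{j+1}-z_j\|^2.$$
The point $x$ computed in step $j$ is $x_{j+1}$. Convexity of $R$ gives $U_j\ge(H_j+a_j)L(x_j)\ge0$.

**Lemma 5.** *For any sequence of $j$ outer steps, $1\le j\le2T$, that have gaps at most $\eta$ and weights satisfying $a_{i+1}\le2a_i$,*
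$$U_{j+1}+\sum_{i\le j}E_i\le4r^2.$$

*Proof.* Since $2a\psi$ is 2-strongly convex, the gap test implies $\|v_j-z_j\|^2\le\eta$ for all $j$. Let $\ell$ be the tangent at $x_{j+1}$. With the functions of step $j$,
$$Q_a(\ell)\le F_a(v_j)\le U_j-P_j+\eta/2,\tag{14}$$
$$Q_{2a}(\ell)\ge F_{2a}(v_{j+1})-\eta=U_{j+1}-P_j+E_j-\eta.\tag{15}$$
The point $z_{j+1}$ minimizes the 1-strongly convex function $a(\ell+\psi)$. Comparing it with $x_*$ gives
$$a\,q(\ell)\le\tfrac12\|z_j-x_*\|^2-\tfrac12\|z_{j+1}-x_*\|^2.\tag{16}$$
Since $Q_{2a}(\ell)-Q_a(\ell)=a\,q(\ell)$, it follows that
$$U_{j+1}+E_j+\tfrac12\|z_{j+1}-x_*\|^2\le U_j+\tfrac12\|z_j-x_*\|^2+\tfrac32\eta.$$
For $j=1$ we have $Q_{2a}(\ell)=2a\,q(\ell)$, so (15) and (16) bound the left side by $r^2+\eta$ directly. Summing gives the bound $r^2+\frac32j\eta\le4r^2$. ∎

A single $\Psi_j$ may be much larger than $\eta$. However, $\Psi_j$ is controlled by second differences of the bounded sequence $U_j$, and these telescope. This is what removes the usual logarithmic factor.

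**Lemma 6.** *For each $n\ge1$, the sum of $\Psi_j$ over the steps $j\in[2^n,2^{n+1})$ that a run begins is at most $320r^2$.*

*Proof.* Let these steps be $j_0,\dots,j_1$. They share the same $a$. For the analysis only, continue from the start of step $j_1$ with three exactly solved steps, keeping $a$ constant. Lemma 5 applies to the extended sequence.

Fix $j\in[j_0,j_1]$. Since $Q_b$ is affine in $b$,
$$Q_a(\ell_{3a}^*)=3Q_{3a}(\ell_{3a}^*)-2Q_{4a}(\ell_{3a}^*).$$
With $\ell$ as in (14) and (15),
$$Q_{3a}(\ell_{3a}^*)\ge Q_{3a}(\ell)=2Q_{2a}(\ell)-Q_a(\ell)\ge2U_{j+1}-U_j-P_j-\tfrac52\eta.$$
Let $\bar v=(v_{j+1}+v_{j+2}+2v_{j+3})/4$. Then $x_{4a}(\bar v)=x_{j+3}$, and convexity of $R$ gives
$$Q_{4a}(\ell_{3a}^*)\le F_{4a}(\bar v)\le U_{j+3}-P_j+2\|\bar v-z_j\|^2.$$
Following the path $z_j,v_{j+1},z_{j+1},v_{j+2},z_{j+2},v_{j+3}$ shows that
$$\|\bar v-z_j\|^2\le5(E_j+E_{j+1}+E_{j+2}+2\eta).$$
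Combining these bounds with (14),
$$\Psi_j\le4(U_j-U_{j+1})+2(U_{j+3}-U_{j+1})+48\eta+20(E_j+E_{j+1}+E_{j+2}).$$
Sum over $j$ and use Lemma 5. The four terms contribute at most $16r^2$, $16r^2$, $48r^2$ and $240r^2$. ∎

*Proof of Theorem 1.* Suppose a run is completed. The equality in (6) gives $H_T+a_T\ge T^2/(36\lambda)$. By Lemma 5,
$$L(x_T)\le144\lambda r^2/T^2\le\epsilon.$$

Now consider a run with $\lambda\ge p\sigma$ and $T\ge\log_2(1+L_0/r^2)$. Call a round of step $j$ *good* if it at least halves $G_{2a}(\hat v)$ and also brings it to at most $\Psi_j+\eta$. By Lemmas 3 and 4, a round is bad with probability at most $9e^{-\lambda/400}$, conditionally on the past.

The gap never increases within an outer step. So step $j$ contains at most $2+\log_2(1+\Psi_j/\eta)$ good rounds. For $j=1$ we have $\Psi_1\le a_1L_0$, and this number is at most $2T$. For the remaining steps, Lemma 6 and Jensen's inequality bound the total by
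$$\sum_{i\ge1}\frac T{2^i}\Big(2+\log_2(1+320\cdot2^i)\Big)\le13T.$$
An abandoned run thus has at least $15T$ bad rounds among its $30T$ rounds. Since $\lambda\ge4^6$, the probability of this is at most
$$2^{30T}\big(9e^{-\lambda/400}\big)^{15T}\le e^{-\lambda T/50}.$$

A run takes $O(Ts/\tau)$ iterations, and $T$ doubles from one run to the next. Consider the first run for which
$$\lambda\ge p\sigma,\qquad T\ge\log_2(1+L_0/r^2),\qquad \lambda T\ge50\ln(1/\rho).$$
With probability at least $1-\rho$, the algorithm stops by the end of this run. Because $144\lambda\le\epsilon T^2/r^2<576\lambda$, the value of $T$ in this run is at most a constant times the bracket in (5). Letting $\rho\to0$ gives almost sure termination. ∎

## 6. A Matching Lower Bound

Let $R=0$ and $x_0=0$. A *coordinate method* is a randomized procedure that queries pairs $(x,i)$, receives $f(x)$ and $f_i'(x)$, and finally returns a point. Its query points and output must be zero in every coordinate for which it has not yet received a nonzero partial derivative.

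There is no other restriction. In particular, the sampling may be adaptive, and memory and computation are unlimited. Hydra², FISTA, cyclic and greedy coordinate descent, and Algorithm 1 all belong to this class.

**Theorem 2.** *Let $X=\sqrt{r^2/\epsilon}\ge4$, $0\le\rho<\frac12$, $\Lambda=\log_2(1/\rho)$ and $d\ge X+\min\{\Lambda,\sigma^{3/2}X\}$. Suppose a coordinate method makes at most $Pd$ queries. Suppose also that it returns an $\epsilon$-solution with probability at least $1-\rho$ for every convex quadratic that satisfies (2), $\|x_*\|\le r$ and $L_0\le r^2$. Then*
$$P\ge\tfrac1{128}\min\big\{\sqrt\sigma X,\ X+(X^2\Lambda)^{1/3}\big\}.$$

*Proof.* Take an integer $1\le m\le\sigma$ and put $n=\lfloor\sqrt mX/4\rfloor\ge\sqrt mX/8$. Both choices of $m$ made below satisfy $2mn\le d$.

*The instance.* Choose disjoint sets $I_1,\dots,I_n$ of $m$ coordinates each, uniformly at random. With $Y_l=\sum_{i\in I_l}x^i$ and $\theta^2=mr^2/n$, let
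$$f(x)=\frac18\Big[\frac{(Y_1-\theta)^2}n+\sum_{l=1}^{n-1}(Y_l-Y_{l+1})^2\Big].$$
The Hessian has norm at most $m$ and entries of absolute value at most $\frac12$, so (2) holds. The minimum is zero and is attained at a point of norm $r$. Also, $L_0=mr^2/(8n^2)$ lies in $[2\epsilon,8\epsilon]$, so $L_0\le r^2$.

If $Y_n=0$, the Cauchy–Schwarz inequality gives
$$f(x)\ge\frac{\theta^2}{8(2n-1)}>\frac{L_0}2\ge\epsilon.$$

*The search.* Say that $I_l$ is *found* at the first query with $i\in I_l$ made after $I_{l-1}$ was found, where $I_0$ counts as found at the start. If the method halts, let it continue with cyclic queries at the origin, so that these times are all defined.

By induction over the queries, all answers for coordinates in $I_l\cup\dots\cup I_n$ are zero until $I_l$ is found. Until then, $Y_l=\dots=Y_n=0$ at every query point. So a successful method must find $I_n$ within its $Pd$ queries.

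Condition on the method's random seed and on $I_1,\dots,I_{l-1}$. These determine the history up to the finding of $I_{l-1}$. They also determine the subsequent queries, for as long as those queries miss $I_l$. The set $I_l$ is uniform among at least $d/2+m$ remaining coordinates. Hence the next $\lfloor d/4\rfloor$ queries all miss it with probability at least $2^{-m}$. The number of searches lasting more than $d/4$ queries therefore stochastically dominates a $\mathrm{Binomial}(n,2^{-m})$ variable.

*The choice of $m$.* The success guarantee also holds on average over the random sets. First take $m=1$. With probability at least $\frac12>\rho$, at least half of the searches are long. So $P\ge n/8\ge X/64$.

Next take $m=\lfloor\min\{\sigma,(\Lambda/X)^{2/3}\}\rfloor$, and suppose $m\ge1$. Then $mn\le\Lambda/4$, so all searches are long with probability at least $2^{-mn}>\rho$. Thus
$$P\ge n/4\ge\tfrac1{64}\min\{\sqrt\sigma X,(X^2\Lambda)^{1/3}\}.$$
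If $m=0$, then $(X^2\Lambda)^{1/3}<X$, and the same bound on $P$ follows from the first one. Averaging the two bounds proves the theorem. ∎

FISTA attains the first branch of (4), and Algorithm 1 attains the second when $\beta=O(1)$, for example when $c=\tau=1$. This establishes (4). More generally, Algorithm 1 attains the second branch whenever
$$c\tau=O\Big(\frac d\sigma\big(1+(\Lambda/X)^{2/3}\big)\Big).$$
So the range of linear parallel speedup widens as the required confidence grows.

## 7. Comparison of Old and New Bounds

The table gives numbers of passes, up to constants, for $\beta=O(1)$, $L_0\le r^2$ and $X=\sqrt{r^2/\epsilon}$.

| Method | Passes |
|---|---|
| Hydra² [1] | $X/\sqrt\rho$ |
| Best of independent runs of Hydra² | $X\log(1/\rho)$ |
| FISTA [8] | $X\sqrt\sigma$ |
| Algorithm 1 | $X+(X^2\log(1/\rho))^{1/3}$ |
| Lower bound | minimum of the previous two rows |

A proximal wrapper in the style of [9, 10], equipped with a stopping test, can be made to pay $\log(1/\rho)$ additively, but it multiplies $X$ by a logarithm. Our bound is always $O(X+\log(1/\rho))$, and it is much smaller when $\log(1/\rho)\gg X$.

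The next result shows that a change of algorithm was necessary, because the error of Hydra² can be polynomial in $1/\rho$.

**Proposition 1.** *Run Hydra² on $f(x)=\frac12\|x\|^2$ with $R=0$, $d=2$, $c=\tau=1$, $\mathbf D=I$ and $x_0=e_1$. For $n\ge1$, $k=12n+2$ and $\rho=2^{-k}$,*
$$\Pr\Big(L(x_k)\ge\frac{(4\rho)^{-1/6}}{2(k+1)^2}\Big)\ge\rho.$$

*Proof.* In the notation of [1], let $t_j=1/\theta_j$. Then $t_0=2$ and $\frac12\le t_{j+1}-t_j\le1$. With probability $\rho$, among iterations $0,\dots,k-1$ the first coordinate is sampled exactly at $12,24,\dots,12n$.

The first update gives $|z^1|=t_{12}/2-1\ge3$. An update at iteration $j$ sets $x_{j+1}^1=0$. The next update, at $j'=j+12$, then multiplies $z^1$ by
$$1-\frac{t_{j'}^2-t_j^2}{2t_{j'}}\le-2.$$
So $|z_k^1|\ge2^n$, and $|x_k^1|=\theta_{k-1}|z_k^1|\ge2^n/(k+1)$. ∎

In particular, no error bound of the form $\operatorname{polylog}(1/\rho)/k^2$ holds for Hydra² uniformly in $k$ and $\rho$.

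**Remark 2.** Our results have three limitations. Algorithm 1 needs a bound $r$, which Hydra² does not, although box constraints supply one in the SVM dual. Its constants were chosen to keep the proofs short and are far too large for practical use. Finally, Theorem 2 does not cover methods that inspect $\mathbf A$ directly or perturb inactive coordinates to learn the Hessian.
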